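\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\mainmatter
\title{Diversification, Meta-submodular Functions and the Exact Cost of a Relaxed Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Cost of a Relaxed Triangle Inequality}
\institute{}
\maketitle

\begin{abstract}
Search and summarization systems often maximize a submodular quality function plus a sum of distances that satisfy the triangle inequality up to a factor $\alpha$. The $\alpha$-meta-submodular functions extend this relaxed inequality to general set functions. The known approximation ratios for them are exponential in $\alpha$, while the known lower bound is linear. We determine the optimal ratio for every $\alpha>0$. It is an explicit number $\rho(\alpha)$ that tends to $e/(e-1)$ as $\alpha\to0$ and is asymptotic to $4^\alpha$. A local search attains it for every matroid, and a better ratio needs exponentially many queries even for a uniform matroid. In particular, the optimal ratio for monotone proportionally submodular functions is $\rho(1)=5.072\ldots$. We also answer a question of Abbasi Zadeh and Ghadiri about non-monotone quality functions. Adding such a function does not change the threshold $\rho(\alpha)$ when $\alpha\ge1/2$, and max-sum diversification with such a function has threshold $2\alpha$ when $\alpha\ge3$.
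\end{abstract}

\section*{Introduction}
A short list of search results is useful when its items are relevant and differ from one another. Borodin et al.~\cite{borodin} model this by maximizing $f(S)+\lambda d(S)$, where $f$ is monotone submodular and $d(S)$ is the sum of the distances inside $S$. They give a $2$-approximation for metrics. Abbasi Zadeh and Ghadiri~\cite{source} allow an \emph{$\alpha$-semi-metric}, in which $d(u,v)\le\alpha(d(u,w)+d(w,v))$. They obtain the ratio $2\alpha$ for a uniform matroid and $2\alpha^2$ for an arbitrary matroid.

The relaxed triangle inequality can be stated without distances. Write $g_u(S)=g(S+u)-g(S)$. Following Ghadiri, Santiago and Shepherd~\cite{meta}, a non-negative monotone function $g$ is \emph{$\alpha$-meta-submodular} if
\begin{equation}\label{ms}
|S|\,\bigl(g_u(S+v)-g_u(S)\bigr)\le\alpha\bigl(g_u(S)+g_v(S)\bigr)
\end{equation}
for all $S$ and all distinct $u,v\notin S$.\footnote{The definition in \cite{meta} also covers $u,v\in S$. Our algorithms need only \eqref{ms}. Our hard instances satisfy \eqref{ms} with $|S|+2$ in place of $|S|$, which implies those additional cases. So the results hold under either definition.} For $g=d$ this is exactly the relaxed triangle inequality. The class contains the monotone submodular functions and is closed under addition, so it contains the objective of \cite{source}. For $\alpha=1$ it contains the monotone \emph{proportionally submodular} functions of Borodin, Le and Ye~\cite{bly}, defined by
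\begin{equation}\label{ps}
|T|\,g(S)+|S|\,g(T)\ge|S\cap T|\,g(S\cup T)+|S\cup T|\,g(S\cap T).
\end{equation}
Indeed, \eqref{ps} for the pair $S+u$, $S+v$ is \eqref{ms} with $\alpha=1$.

For monotone submodular functions the best possible ratio is $e/(e-1)$~\cite{nw,ccpv}. No such answer was known for the larger classes. For proportionally submodular functions, \cite{bly} gives ratios tending to $5.95$ for a uniform matroid and $10.22$ for an arbitrary one. Santiago and Yoshida~\cite{sy} improved the former to about $5.07$. For $\alpha$-meta-submodular functions, \cite{meta} gives a ratio $2^{O(\alpha)}$. The known lower bound is $2\alpha$, which comes from sums of distances under the exponential time hypothesis (ETH)~\cite{oss}. The correct dependence on the parameter is also left open in \cite{oss} for a continuous analogue of the class. This leaves two questions, the second of which closes \cite{source}:
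\begin{quote}
What approximation ratio does an $\alpha$-relaxed triangle inequality permit? What can be achieved when the quality function is not monotone?
\end{quote}

We answer the first question exactly. Throughout, $\alpha>0$ is fixed and
\[
p=2\alpha+1,\qquad \kappa(t)=\frac{p\,t^{p-1}}{(1+t)^p-t^p},\qquad I=\int_0^1\kappa(t)\,dt,\qquad \rho(\alpha)=\frac1{1-e^{-I}} .
\]
We give a $\rho(\alpha)$-approximation for every matroid (Theorem~\ref{thm:alg}). Even for a uniform matroid, any smaller ratio needs exponentially many queries (Theorem~\ref{thm:query}), and on explicitly given functions it would imply $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:np}). For $\alpha=1$ the hard functions satisfy \eqref{ps}. Hence $\rho(1)=5.072\ldots$ is also the threshold for proportionally submodular functions.

The substitution $z=t/(1+t)$ gives $I=\int_0^{1/2}\frac{p z^{p-1}\,dz}{(1-z)(1-z^p)}$. It follows that $4^\alpha\le\rho(\alpha)\le2\cdot4^\alpha$ and that $\rho(\alpha)\sim4^\alpha$ as $\alpha\to\infty$. So the linear dependence on $\alpha$ for sums of distances does not extend to the whole class.

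For the second question we add an arbitrary non-negative submodular function to the objective (Theorem~\ref{thm:nonmon}). Under any matroid we still obtain $\rho(\alpha)+\eps$ when $\alpha\ge1/2$. For $f+\lambda d$ with $f$ non-monotone we obtain $2\alpha+\eps$ when $\alpha\ge3$, which is optimal under ETH. For $1\le\alpha<3$ we obtain a constant ratio, below $3.79$ for metrics, which we do not claim to be optimal.

Our lower bound uses the hidden set and smoothing method of \cite{nw,vondrak} and the encoding idea of \cite{dv}. Its main new ingredient is the function of Lemma~\ref{lem:H}. The local search is non-oblivious, as in Filmus and Ward~\cite{fw}, and growth estimates like Lemma~\ref{lem:growth} appear in \cite{bly,sy,oss}. The last algorithm adds a constraint on total mass to measured continuous greedy~\cite{fns} with time-dependent weights~\cite{feldman}. Its rounding step extends an idea of Cevallos et al.~\cite{cez} for distances of negative type.

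\section*{Problem 1. Meta-submodular Diversification}
Let $U$ be a ground set of size $n$, and let $g$ be an $\alpha$-meta-submodular function given by a value oracle. We seek a set $S\subseteq U$ that:\\\\
\hspace*{2cm} maximizes $g(S)$\\
\hspace*{2cm} subject to $|S|\le k$.\\\\
We show that the ratio $\rho(\alpha)$ cannot be improved for this problem. The matching algorithm is in the next section.

The hard function depends on the numbers $kx$ and $ky$ of elements chosen outside and inside a hidden $k$-set. For $x>0$ and $0\le y\le1$, put $s=x+y$ and
\begin{gather*}
P(x)=1-\exp\Bigl(-\int_0^x\kappa(t)\,dt\Bigr),\qquad c(x)=\frac{1-P(x)}{(1+x)^p-x^p},\\
H(x,y)=P(x)+c(x)\,(s^p-x^p).
\end{gather*}
Note that $P(1)=1/\rho(\alpha)$. On functions of $(x,y)$, subscripts $i,j\in\{1,2\}$ denote partial derivatives. For a non-negative vector $z$, we write $|z|$ for the sum of its coordinates.

\begin{lemma}\label{lem:H}
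\begin{enumerate}
\item[(a)] $H(x,1)=1$, and $H(x,y)=P(s)+y^2Q(x,y)$ for a smooth function $Q$ with $Q(x,0)>0$.
\item[(b)] Both functions $\psi^{(i)}=H_i/s^{2\alpha}$ are non-negative and non-increasing in $x$ and in $y$. Consequently $sH_{ij}\le2\alpha\min(H_i,H_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definitions give $H(x,1)=1$, $P'=px^{p-1}c$ and $c'<0$. Hence
\[
H_2=pc\,s^{p-1},\qquad H_1=pc\,s^{p-1}+c'\,(s^p-x^p).
\]
At $y=0$, the function $H-P(s)$ and its derivative in $y$ vanish, and its second derivative in $y$ is $-pc'x^{p-1}>0$. Taylor's formula gives (a).

The function $\psi^{(2)}=pc(x)$ satisfies (b). Next,
\[
\psi^{(1)}=pc+c'\,(s-x^ps^{1-p}).
\]
This decreases in $y$. It vanishes at $y=1$ because $H(x,1)$ is constant, so it is non-negative. For $y>0$ put $z=x/s\in(0,1)$. Differentiating in $x$ gives
\begin{align*}
\frac{\partial\psi^{(1)}}{\partial x}&=c''s(1-z^p)+c'\bigl(p+1+(p-1)z^p-pz^{p-1}\bigr)\\
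&=s(1-z^p)\Bigl[c''+\frac{c'}{x}R(z)\Bigr],
\end{align*}
where
\[
R(z)=z+\frac{p\,z^{p+1}}{1-z^p}+p\Bigl(1-\frac{1-z}{1-z^p}\Bigr).
\]
Each term of $R$ increases with $z$; for the last term this follows from the convexity of $z^p$. Since $c'<0$, the square bracket increases with $y$ for fixed $x$. It is zero at $y=1$, because $\psi^{(1)}(x,1)=0$ for all $x$. So it is non-positive for $y\le1$, and $\psi^{(1)}$ is non-increasing in $x$. The case $y=0$ follows by continuity. Finally, the inequality $\psi^{(i)}_j\le0$ says that $sH_{ij}\le2\alpha H_i$.
\qed
\end{proof}

We now remove the dependence on the hidden set when $y$ is small. Fix $\eps\in(0,1)$, and let $\eta>0$ be small in terms of $\alpha$ and $\eps$. Take a $C^2$ function $\chi:[0,1]\to[0,1]$ and a number $\delta>0$ such that
\[
\chi=0\text{ on }[0,\delta],\qquad\chi=1\text{ on }[\eta,1],\qquad|y\chi'(y)|\le\eta,\qquad|y^2\chi''(y)|\le\eta .
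\]
For example, let $\chi_0$ be a $C^2$ piecewise polynomial that is $0$ on $(-\infty,0]$ and rises to $1$ on $[1,\infty)$. Then $\chi(y)=\chi_0(1+\ln(y/\eta)/L)$ works for large $L$. Define
\[
h(x,y)=\chi(y)\,H(x+\eps,y)+(1-\chi(y))\,P(x+y+\eps)+\eps(x+y).
\]
For a $k$-set $O\subseteq U$, let $z(S)=(|S\setminus O|/k,\,|S\cap O|/k)$ and
\[
g^O(S)=\min\{1,h(z(S))\}-P(\eps).
\]

\begin{lemma}\label{lem:hard}
For small $\eta$ and all large $k$, the function $g^O$ is monotone, vanishes on $\emptyset$, and satisfies \eqref{ms} with $|S|+2$ in place of $|S|$. If $\alpha=1$, it also satisfies \eqref{ps}.
\end{lemma}
\begin{proof}
We work on the compact set $K=\{x\ge0,\ 0\le y\le1,\ x+y\le2/\eps\}$. Implied constants depend only on $\alpha$ and $\eps$. By Lemma~\ref{lem:H}(a),
\[
h(x,y)=H(x+\eps,y)+\eps(x+y)+J(x,y),\qquad J=-(1-\chi(y))\,y^2Q(x+\eps,y).
\]
The function $J$ vanishes for $y\ge\eta$. By the choice of $\chi$, the derivatives $J_1,J_2,J_{11},J_{12}$ are $O(\eta)$ in absolute value, and $J_{22}=-2(1-\chi)Q+O(\eta)\le O(\eta)$. With $z'=z+(\eps,0)$ we get, for small $\eta$,
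\begin{equation}\label{perturb}
h_i(z)\ge H_i(z')+\eps/2,\qquad h_{ij}(z)\le H_{ij}(z')+O(\eta).
\end{equation}
So $h$ increases on $K$. Call $S$ \emph{full} if $h(z(S))\ge1$. Every set of size at least $k/\eps$ is full. Thus $g^O$ is monotone, and $g^O(\emptyset)=0$.

Consider \eqref{ms}. Its left side is symmetric in $u$ and $v$, and it is non-positive if $S+u$ or $S+v$ is full. Otherwise all four sets are mapped into $K$. The truncation can then only lower the value of $S+u+v$, so we may ignore it. Lemma~\ref{lem:H}(b) and \eqref{perturb} give
\[
|z|\,h_{ij}(z)\le\alpha\bigl(h_i(z)+h_j(z)\bigr)-\alpha\eps/2 .
\]
Let $z=z(S)$, and let $i,j$ be the coordinates that $u,v$ increase. Uniformly as $k\to\infty$, the two marginal gains are $(h_i(z)+o(1))/k$ and $(h_j(z)+o(1))/k$, and the second difference is $(h_{ij}(z)+o(1))/k^2$. Since $|S|+2=k|z|+2$, the claim follows.

Now let $\alpha=1$. Adding a constant to $g$ does not affect \eqref{ps}. If $S$ or $T$ is full, then \eqref{ps} is immediate after subtracting $g^O(S\cap T)$ from all values. Otherwise we may again ignore the truncation. With $z=z(S\cap T)$, $X=z(S\setminus T)$ and $Y=z(T\setminus S)$, we need
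\begin{multline*}
|z|\bigl(h(z+X+Y)-h(z+X)-h(z+Y)+h(z)\bigr)\\
\le|Y|\bigl(h(z+X)-h(z)\bigr)+|X|\bigl(h(z+Y)-h(z)\bigr).
\end{multline*}
It suffices to prove, for all $\sigma,\tau\in[0,1]$, that
\begin{equation}\label{pointwise}
|z|\,h_{ij}(z+\sigma X+\tau Y)\le h_i(z+\sigma X)+h_j(z+\tau Y)-\eps/2 .
\end{equation}
Indeed, we can multiply by the coordinates $X_iY_j$, sum over $i,j$, and integrate over $\sigma,\tau$. Let $z_0,z_1,z_2,z_3$ be the points $z'$, $z'+\sigma X$, $z'+\tau Y$, $z'+\sigma X+\tau Y$, and let $s_l=|z_l|$. Then $s_0s_3\le s_1s_2$. Put $\psi=\min(\psi^{(i)}(z_3),\psi^{(j)}(z_3))$. By Lemma~\ref{lem:H}(b),
\[
|z|\,H_{ij}(z_3)\le2s_0s_3\psi\le(s_1^2+s_2^2)\,\psi\le H_i(z_1)+H_j(z_2).
\]
Together with \eqref{perturb}, this proves \eqref{pointwise}.
\qed
\end{proof}

\begin{theorem}\label{thm:query}
Let $1\le\rho'<\rho(\alpha)$. Every randomized algorithm for Problem 1 with approximation ratio $\rho'$ in expectation needs $2^{\Omega(n)}$ queries. For $\alpha=1$ this holds even for monotone proportionally submodular functions.
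\end{theorem}
\begin{proof}
Let $n=\lceil e^2/(\eps\delta)\rceil k$, and let $O$ be a uniformly random $k$-set. The optimum of $g^O$ is $g^O(O)=1-P(\eps)$. Define
\[
\bar g(S)=\min\{1,\ P(|S|/k+\eps)+\eps|S|/k\}-P(\eps).
\]
Then $g^O(S)=\bar g(S)$ unless $|S|<k/\eps$ and $|S\cap O|>\delta k$. For a fixed $S$ and $j=\lceil\delta k\rceil$, this event has probability at most $\binom{|S|}{j}(k/n)^j\le e^{-\delta k}$.

Fix the random choices of an algorithm that makes at most $e^{\delta k/2}$ queries, and run it on $\bar g$. With probability $1-o(1)$, the two functions agree on all its queries and on its output. In that case it has the same output on $g^O$. So its expected value on $g^O$ is at most $P(1+\eps)+\eps+o(1)$. As $\eps\to0$, the ratio $(1-P(\eps))/(P(1+\eps)+\eps)$ tends to $\rho(\alpha)$.
\qed
\end{proof}

\begin{theorem}\label{thm:np}
Let $\alpha$ be rational and $1\le\rho'<\rho(\alpha)$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial-time $\rho'$-approximation for the classes in Theorem~\ref{thm:query}, even when the input is a circuit that computes $g$.
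\end{theorem}
\begin{proof}
By \cite{vv}, it suffices to find the satisfying assignment of a formula that has exactly one. Let the formula have $\nu$ variables. Choose a large $k=O(\nu)$ with $k\ge\nu/(\eps\delta^2)$, and a prime $q\in(k,2k]$. Read the assignment as the coefficients of a polynomial of degree less than $\nu$ over $\mathbb F_q$. Let $O$ be its graph in $U=\{1,\dots,k\}\times\mathbb F_q$.

Given $S\subseteq U$, the algorithm of \cite{gs} lists in polynomial time all polynomials of degree at most $\nu$ through more than $\sqrt{\nu|S|}$ points of $S$. If $|S|<k/\eps$ and $|S\cap O|>\delta k$, then testing this list against the formula reveals $O$. In all other cases $g^O(S)=\bar g(S)$. So we can build a circuit for $g^O$ from the formula alone. It is enough to evaluate $h$ to precision $k^{-3}$, since the nontrivial cases of monotonicity, \eqref{ms} and \eqref{ps} were proved with slack $\Omega(1/k)$.

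For small $\eps$, a $\rho'$-approximation returns, with constant probability, a feasible set with $g^O(S)>\bar g(S)$. This set reveals the assignment.
\qed
\end{proof}

\section*{Problem 2. Meta-submodular Diversification for Matroids}
Let $\mathcal M=\langle U,\mathcal F\rangle$ be a matroid given by an independence oracle, and let $g$ be as before. We seek a set $S$ that:\\\\
\hspace*{2cm} maximizes $g(S)$\\
\hspace*{2cm} subject to $S\in\mathcal F$.\\\\
We give a $\rho(\alpha)$-approximation for this problem.

Let $\ell=9+\lceil12/\alpha\rceil$. If the rank is at most $2\ell$, we use exhaustive search. So assume that the rank is $r+\ell$ with $r>\ell$. The algorithm guesses a set $C$ of $\ell$ optimal elements and searches over the bases $S$ of the contraction $\mathcal M/C$. Let $E_m(S)$ be the average of $g(C\cup R)$ over the $m$-subsets $R$ of $S$. Define
\begin{gather*}
\kappa_m=\kappa\Bigl(\frac{\ell+m-1}{r}\Bigr),\qquad\omega_0=1,\qquad\omega_{m+1}=\omega_m\Bigl(1+\frac{\kappa_m}{r+p}\Bigr)\quad(0\le m\le r),\\
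W_m=\frac{(r-m)\,\omega_m+(m+1+\alpha)\,\omega_{m+1}}{r},\qquad
\Phi(S)=\sum_{m=0}^{r-1}\frac{rW_m}{m+1}\,E_{m+1}(S),
\end{gather*}
and let $\zeta=I/(r+p+1)$.

\begin{algorithm}
\caption{Non-oblivious local search}
\label{alg:ls}
\begin{algorithmic}[1]
\STATE \textit{Input}
\STATE \hspace{\algorithmicindent} $\mathcal M$: a matroid of rank $r+\ell$; \ $g$: the objective
\STATE \textit{Output}
\STATE \hspace{\algorithmicindent} a basis of $\mathcal M$
\FOR{every $C\in\mathcal F$ with $|C|=\ell$}
\STATE let $S$ be any basis of $\mathcal M/C$
\FOR{$\lceil2e(2+\alpha)r^2/\zeta\rceil+1$ rounds}
\STATE estimate $\Phi(S')$ by sampling, for all bases $S'$ of $\mathcal M/C$ with $|S'\setminus S|\le1$
\STATE replace $S$ by the basis with the largest estimate
\ENDFOR
\ENDFOR
\RETURN the visited set $C\cup S$ with the largest value of $g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
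Algorithm~\ref{alg:ls} runs in polynomial time and, with probability at least $1-2^{-n}$, achieves the ratio $\rho(\alpha)$ for Problem 2.
\end{theorem}

We need three lemmas. They use the identity
\begin{equation}\label{kappa}
\frac1{\kappa(t)}=\int_0^1(1+z/t)^{2\alpha}\,dz\qquad(t>0),
\end{equation}
which shows that $\kappa$ is increasing and at most $1$.

\begin{lemma}\label{lem:growth}
Let $R$ and $X\ne\emptyset$ be disjoint. Add the elements of $X$ to $R$ in uniformly random order, and let $\mu_j$ be the expected gain of the $(j+1)$st element. Then
\begin{equation}\label{mu}
\mu_{j+1}\le\Bigl(1+\frac{2\alpha}{|R|+j}\Bigr)\mu_j
\end{equation}
whenever $0\le j\le|X|-2$ and $|R|+j\ge1$. If $|R|\ge2$, then
\[
\sum_{u\in X}g_u(R)\ge\kappa\Bigl(\frac{|R|-1}{|X|}\Bigr)\bigl(g(R\cup X)-g(R)\bigr).
\]
\end{lemma}
\begin{proof}
Apply \eqref{ms} to the set obtained after $j$ additions and to the next two elements. Each of them has expected gain $\mu_j$ on that set, which gives \eqref{mu}. Since $1+2\alpha/i\le e^{2\alpha/i}\le(i/(i-1))^{2\alpha}$ for $i\ge2$, we get $\mu_j\le\mu_0(1+j/(|R|-1))^{2\alpha}$. Therefore
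\[
g(R\cup X)-g(R)=\sum_{j<|X|}\mu_j\le\mu_0\int_0^{|X|}\Bigl(1+\frac{z}{|R|-1}\Bigr)^{2\alpha}dz .
\]
Now use \eqref{kappa} and $|X|\mu_0=\sum_{u\in X}g_u(R)$.
\qed
\end{proof}

Let $O$ be an optimal basis and $\OPT=g(O)$.

\begin{lemma}\label{lem:local}
Suppose that $C\subseteq O$ and that no exchange of one element increases $\Phi(S)$ by more than $\zeta\,\OPT$. Then $\OPT-g(C\cup S)\le(1+\zeta)\OPT/\omega_{r+1}$.
\end{lemma}
\begin{proof}
By Brualdi's theorem~\cite{brualdi}, there is a bijection $\pi:S\to O\setminus C$ that fixes $S\cap O$ and makes every $S-v+\pi(v)$ a basis of $\mathcal M/C$. Write $E_m=E_m(S)$. For $0\le m<r$, let $R_{v,m}$ be a random $m$-subset of $S-v$, and put
\[
a_m=\sum_{v\in S}\E\,g_{\pi(v)}(C\cup R_{v,m}),\qquad b_m=\sum_{v\in S}\E\,g_v(C\cup R_{v,m})=r(E_{m+1}-E_m).
\]
Set $a_m=b_m=0$ for other $m$. A random $(m+1)$-subset of $S$ contains $v$ with probability $(m+1)/r$. Hence
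\begin{equation}\label{localopt}
\sum_{m=0}^{r-1}W_m(a_m-b_m)=\sum_{v\in S}\bigl(\Phi(S-v+\pi(v))-\Phi(S)\bigr)\le r\zeta\,\OPT .
\end{equation}

Let $R$ be a random $m$-subset of $S$, where $0\le m\le r$, and let $D_m=\OPT-E_m$. At most $r$ elements of $O$ lie outside $C\cup R$. So Lemma~\ref{lem:growth} and monotonicity give
\[
\kappa_mD_m\le\sum_{v\in S}\E\,g_{\pi(v)}(C\cup R).
\]
We split each term according to whether $v\in R$. If $v\in R$, put $T=C\cup R-v$. Then $|T|\ge m$ and
\[
g_{\pi(v)}(C\cup R)\le g_{\pi(v)}(T)+\frac{\alpha}{m}\bigl(g_{\pi(v)}(T)+g_v(T)\bigr).
\]
This follows from \eqref{ms} if $\pi(v)\ne v$, and the left side is zero otherwise. Since $v\in R$ has probability $m/r$,
\[
\kappa_mD_m\le\frac{r-m}{r}\,a_m+\frac{m+\alpha}{r}\,a_{m-1}+\frac{\alpha}{r}\,b_{m-1}.
\]
Multiply by $\omega_m$ and sum over $m$. The coefficient of $a_m$ becomes $W_m$, so \eqref{localopt} applies. Also $b_m=r(D_m-D_{m+1})\ge0$ and $rW_m+\alpha\omega_{m+1}\le(r+p)\omega_{m+1}$. Thus
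\[
\sum_{m=0}^{r}\omega_m\kappa_mD_m\le r\zeta\,\OPT+(r+p)\sum_{m=0}^{r-1}\omega_{m+1}(D_m-D_{m+1}).
\]
Since $\omega_m\kappa_m=(r+p)(\omega_{m+1}-\omega_m)$, the terms $D_1,\dots,D_{r-1}$ cancel. What remains gives $\omega_{r+1}D_r\le D_0+\zeta\,\OPT\le(1+\zeta)\OPT$.
\qed
\end{proof}

\begin{lemma}\label{lem:weights}
$\ln\omega_{r+1}\ge I+\zeta$.
\end{lemma}
\begin{proof}
Differentiating \eqref{kappa} gives
\[
\frac{\kappa'(t)}{\kappa(t)^2}=\int_0^1\frac{2\alpha z}{t(t+z)}(1+z/t)^{2\alpha}dz\ge\frac{\alpha}{t(t+1)\kappa(t)},
\]
because $z$ has mean at least $1/2$ under an increasing density on $[0,1]$. Let $\xi=(\ell-1)/r\le1$. For $0<t\le1$ we obtain
\[
\ln\frac{\kappa(t+\xi)}{\kappa(t)}\ge\alpha\int_1^{1+\xi}\frac{dz}{z(z+1)}\ge\alpha\xi\ln\frac43\ge\frac{\alpha\xi}4 .
\]
By the choice of $\ell$,
\[
\sum_{m=0}^r\kappa_m\ge r\int_0^1\kappa(t+\xi)\,dt\ge\Bigl(r+\frac{\alpha(\ell-1)}4\Bigr)I\ge(r+p+2)I .
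\]
Finally, $\ln(1+\kappa_m/(r+p))\ge\kappa_m/(r+p+1)$.
\qed
\end{proof}

These lemmas yield Theorem~\ref{thm:alg} as follows.
\begin{proof}
Every sampled set is independent, so its value lies in $[0,\OPT]$. We have $\omega_m\le e$, and so the coefficients in $\Phi$ sum to at most $e(2+\alpha)r^2$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\zeta\,\OPT/4$ with probability at least $1-2^{-n}$.

Consider a choice $C\subseteq O$. Until $S$ satisfies the hypothesis of Lemma~\ref{lem:local}, each round increases $\Phi$ by at least $\zeta\,\OPT/2$. As $0\le\Phi\le e(2+\alpha)r^2\OPT$, some visited $S$ satisfies it. For this $S$, Lemmas~\ref{lem:local} and~\ref{lem:weights} give
\[
\OPT-g(C\cup S)\le(1+\zeta)e^{-I-\zeta}\OPT\le e^{-I}\OPT .
\]
Hence $g(C\cup S)\ge\OPT/\rho(\alpha)$.
\qed
\end{proof}

\section*{Problem 3. Diversification with Non-monotone Quality}
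Let $\mathcal M$ and $g$ be as before. Let $f$ be a non-negative submodular function, not necessarily monotone, given by its own oracle. We seek a set $S$ that:\\\\
\hspace*{2cm} maximizes $\phi(S)=f(S)+g(S)$\\
\hspace*{2cm} subject to $S\in\mathcal F$.\\\\
The question of \cite{source} is the case $g=\lambda d$. Let $O$ be an optimal solution, which need not be a basis, and let $k=|O|$.

For $x\in[0,1]^U$, let $R(x)$ contain each element $i$ independently with probability $x_i$. Let $F(x)=\E f(R(x))$ and $G(x)=\E g(R(x))$. Let $\mathcal P$ be the convex hull of the independent sets. We treat three cases, each with two non-decreasing functions $a$ and $b$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c@{\quad}l@{\quad}c@{\quad}c@{\quad}c}
case & function $g$ & $a(t)$ & $b(t)$ & $\tau$\\\hline
A & $\alpha$-meta-submodular & $\kappa(t)$ & $\kappa(t)$ & $1/\rho(\alpha)$\\
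B & $\lambda d$, \ $\alpha\ge3$ & $t/\alpha$ & $0$ & $1/(2\alpha)$\\
C & $\lambda d$, \ $\alpha\ge1$ & $\frac{t}{t+\alpha}$ & $\frac{t}{t+\alpha}$ & $1-\frac1e(1+\frac1\alpha)^\alpha$
\end{tabular}
\end{center}
Here $d$ is an $\alpha$-semi-metric. Put $w(t)=\exp(-\int_t^1b(z)\,dz)$. In each case $\tau=\int_0^1a(t)w(t)\,dt$.

Inequality \eqref{ms} is weak on small sets, and a non-monotone $f$ may favor small sets. The algorithm therefore forces the solution to grow at a guessed rate $\sigma$. It uses a small constant $\eta$, a large constant $k_0$, and an inverse polynomial step $\delta$, with $1/\eta$ and $\eta/\delta$ integers.

\begin{algorithm}
\caption{Continuous greedy with prescribed mass}
\label{alg:cg}
\begin{algorithmic}[1]
\STATE \textit{Input}
\STATE \hspace{\algorithmicindent} $\mathcal M$: a matroid with its loops deleted; \ $f,g$: the objective
\STATE \textit{Output}
\STATE \hspace{\algorithmicindent} an independent set of $\mathcal M$
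\STATE record all independent sets of size less than $k_0$
\STATE branch over $k\in\{k_0,\dots,n\}$ and set $x=0$
\FOR{$t=0,\delta,\dots,1-\delta$}
\STATE if $t$ is a multiple of $\eta$, branch over $\sigma\in\{0,\eta k,2\eta k,\dots,k\}$
\STATE estimate $e^{t-1}\nabla F(x)+w(t)\nabla G(x)$ by sampling
\STATE find $v\in\mathcal P$ with $v\le\mathbf 1-x$ and $|v|\ge\sigma$ that has the largest inner product with the estimate (drop the branch if there is no such $v$)
\STATE $x=x+\frac{\delta}{1+\delta}\,v$
\ENDFOR
\STATE if $|x|\ge k/2$, round $x$ by Lemma~\ref{lem:round} and record the result
\RETURN the recorded set with the largest value of $\phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nonmon}
For every fixed $\eps>0$ and suitable parameters, Algorithm~\ref{alg:cg} runs in polynomial time and, with high probability, returns a set $S$ with
\[
\phi(S)\ge\frac1e\,f(O)+\tau\,g(O)-\eps\,\phi(O).
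\]
\end{theorem}

The ratio is thus arbitrarily close to $1/\tau$ whenever $\tau\le1/e$. This always holds in cases B and C. In case A it holds for $\alpha\ge1/2$, since $\rho$ is increasing by \eqref{kappa} and $1/\rho(1/2)=1-\sqrt3/e<1/e$. That ratio is optimal by Theorem~\ref{thm:query}. The ratio in case B is also optimal: under ETH, no polynomial-time algorithm achieves $2\alpha-\eps$, even for $f=0$ and a uniform matroid~\cite[Theorem 7]{oss}. Case C gives $1/\tau=e/(e-2)<3.79$ for metrics.

We may assume $k\ge k_0\ge2$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, provided that $k_0$ is large enough in terms of $\eta$ and $\alpha$.

We first justify the sampling. Submodularity gives $f\le(n+1)\phi(O)$. Fix an independent pair $\{i,j\}$. If a pair $\{i,l\}$ is dependent, then $\{j,l\}$ is independent, and \eqref{ms} with $S=\{j\}$ gives $g(\{i,j,l\})\le(3+2\alpha)\phi(O)$. So $g(\{i,l\})\le(3+2\alpha)\phi(O)$ for every $l$. Now \eqref{mu} with $R=\{i\}$ gives $g(U)\le\mathrm{poly}(n)\phi(O)$. Hence $F$, $G$ and their first and second derivatives are bounded by $\mathrm{poly}(n)\phi(O)$. They can be estimated to within any inverse polynomial fraction of $\phi(O)$.

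\begin{lemma}\label{lem:rate}
Let $0\le t\le1$ and $\theta=1-7\eta$. Let $x\in[0,1-1/e]^U$, and let $u_o=1-x_o$ for $o\in O$ and $u_i=0$ for $i\notin O$. Suppose that
\begin{equation}\label{mass}
|x|\ge\theta t\sum_{o\in O}m_o,\qquad\text{where }m_o=\max(u_o,\,1-1/e).
\end{equation}
Then $\Gamma:=\langle\nabla G(x),u\rangle\ge a(t)\,g(O)-b(t)\,G(x)-o(1)\,g(O)$.
\end{lemma}
\begin{proof}
\emph{Case A.} With $R=R(x)$ we have $\Gamma=\E\sum_{o\in O}g_o(R)\ge0$. This suffices for $t<\eta$, since $\kappa(\eta)=o(1)$. Let $t\ge\eta$. The sizes $|R|$ and $|O\setminus R|$ have means $|x|\ge\theta t|u|$ and $|u|\ge k/e$, and their variances are at most their means. By Chebyshev's inequality, with probability at least $1-\eta$ we have $|R|\ge2$ and $|R|-1\ge(1-9\eta)t\,|O\setminus R|$. Put $Z=\max(0,g(O)-g(R))\in[0,g(O)]$. Lemma~\ref{lem:growth} and the uniform continuity of $\kappa$ give
\[
\Gamma\ge\kappa((1-9\eta)t)\,\E Z-\eta\,g(O)\ge\kappa(t)\bigl(g(O)-G(x)\bigr)-o(1)\,g(O).
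\]

In the other cases we absorb $\lambda$ into $d$, so $G(x)=\sum_{\{i,j\}}x_ix_jd(i,j)$. Let $q_i=\sum_ou_od(i,o)$, and let $i^*\in U$ attain $\Delta=\min_iq_i$. Then $\Gamma=\sum_ix_iq_i$. We claim that
\begin{equation}\label{Gu}
G(u)\le\sum_{o\in O}u_o\min(q_o,\alpha\Delta).
\end{equation}
Let $L=\{o\in O:q_o<\alpha\Delta\}$. The pairs that meet $L$ contribute at most $\sum_{o\in L}u_oq_o$. For the other pairs we apply the relaxed triangle inequality through $i^*$. They contribute at most $\alpha\Delta\sum_{o\notin L}u_o$, which proves \eqref{Gu}.

\emph{Case C.} By \eqref{mass} and \eqref{Gu}, $\theta t\,G(u)\le\alpha|x|\Delta\le\alpha\Gamma$. Also $g(O)\le G(x+u)=G(x)+\Gamma+G(u)$. Hence $\Gamma\ge\frac{\theta t}{t+\alpha}\max(0,g(O)-G(x))$, as required.

\emph{Case B.} Let $y=\mathbf 1_O-u$. Then $y\le(e-1)u$, so $G(y)\le\frac{e-1}2\sum_ox_oq_o$. With $\beta=(e+1)/2<1.86$, inequality \eqref{Gu} gives
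\[
g(O)=G(u+y)\le\sum_{o\in O}\bigl[u_o\min(q_o,\alpha\Delta)+\beta x_oq_o\bigr].
\]
On the other hand, \eqref{mass} and $\theta t\le1$ give
\[
\Gamma=|x|\Delta+\sum_ix_i(q_i-\Delta)\ge\theta t\sum_{o\in O}\bigl[m_o\Delta+x_o(q_o-\Delta)\bigr].
\]
So $\Gamma\ge\theta t\,g(O)/\alpha$ follows once we show, for all $q\ge\Delta$, that
\[
u_o\min(q,\alpha\Delta)+\beta x_oq\le\alpha\bigl[m_o\Delta+x_o(q-\Delta)\bigr].
\]
At $q=\Delta$ this holds because $u_o+\beta x_o\le\beta<3(1-1/e)\le\alpha m_o$. At $q=\alpha\Delta$ it holds because $u_o\le m_o$ and $\beta\le\alpha-1$. Both sides are linear between these points. Beyond them, the slopes are $\beta x_o\le\alpha x_o$.
\qed
\end{proof}

\begin{lemma}\label{lem:round}
Given $x\in\mathcal P$ with $|x|\ge k_0/2$, we can find in polynomial time, with high probability, a set $S\in\mathcal F$ with $\phi(S)\ge(1-o(1))(F(x)+G(x))-\eta\,\phi(O)$.
\end{lemma}
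\begin{proof}
For $i\in R$ let $\gamma_i(R)=g(R)-g(R-i)$. We first prove
\begin{equation}\label{euler}
\sum_{i\in R}\gamma_i(R)\le A\,g(R),\qquad A=2e^{2\alpha}.
\end{equation}
This is clear for $m=|R|\le1$. Otherwise add the elements of $R$ to $\emptyset$ in random order. The left side equals $m\mu_{m-1}$. By \eqref{mu}, $\mu_{m-1}\le e^{2\alpha}\mu_j$ for each of the at least $m/2$ indices $j\ge\lfloor m/2\rfloor$. Summing over them gives \eqref{euler}.

Next, for distinct $i,j\in R$ let $\gamma_{ij}(R)=\gamma_i(R)-\gamma_i(R-j)$, which is symmetric in $i,j$. If it is positive, then \eqref{ms} gives $(|R|-2)\gamma_{ij}\le\alpha(\gamma_i+\gamma_j)$, and monotonicity gives $2\gamma_{ij}\le\gamma_i+\gamma_j$. So for $R=R(x)$,
\[
x_ix_j\,\partial_{ij}G(x)=\E\bigl[\mathbf 1_{i,j\in R}\,\gamma_{ij}(R)\bigr]\le L_{ij}:=(1+\alpha)\,\E\Bigl[\mathbf 1_{i,j\in R}\frac{\gamma_i(R)+\gamma_j(R)}{|R|}\Bigr].
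\]
By \eqref{euler}, the sum of $L_{ij}$ over all pairs is $O(G(x))$. Its sum over any family of disjoint pairs is at most a constant times
\[
\E\frac{g(R)}{|R|+1}\le G(x)\,\E\frac1{|R|+1}\le G(x)\int_0^1e^{-|x|(1-z)}dz\le\frac{G(x)}{|x|}.
\]
The first step is Harris's inequality for an increasing and a decreasing function. The second uses $1/(|R|+1)=\int_0^1z^{|R|}dz$.

Let $N=\lfloor|x|\rfloor$, and scale $x$ by $z=N/|x|$. Submodularity and non-negativity give $F(zx)\ge zF(x)$. By \eqref{euler}, $z\frac{d}{dz}G(zx)\le A\,G(zx)$, and so $G(zx)\ge z^AG(x)$. The scaling therefore loses a fraction $O(1/N)$. The new point, again called $x$, lies in the base polytope of the rank-$N$ truncation of $\mathcal M$.

We use the standard description of the faces of this polytope~\cite{schrijver}. A maximal chain of tight sets partitions $U$ into blocks of integer mass. The directions of the minimal face containing $x$ are the vectors with zero sum on each block. Suppose that this face has dimension $D=\sum_B(|B|-1)\ge1$.

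For $i,j$ in one block, move from $x$ along $\pm(\mathbf 1_i-\mathbf 1_j)$ to the boundary of the face. The two step lengths can be computed by submodular minimization, and they are at most $x_j$ and $x_i$. The mean-zero random choice between the two endpoints thus has variance at most $x_ix_j$. Since $\partial_{ij}F\le0$, the better endpoint loses at most $L_{ij}$ in $F+G$.

The blocks contain at least $D/2$ disjoint pairs. Every block with more than one element has positive mass, so there are at most $N$ such blocks. The largest one therefore contains at least $D^2/(2N^2)$ pairs. By the two bounds above, some pair inside a block has
\[
L_{ij}=O\Bigl(\min\Bigl\{\frac1{ND},\frac{N^2}{D^2}\Bigr\}\Bigr)\,G(x).
\]
We estimate $F+G$ at all these endpoints to within $\eta\phi(O)/(2n)$, move to the best one, and repeat. The dimension drops in every step, so we reach a vertex within $n$ steps. The relative losses sum to $O(\log N/N)=o(1)$, as we see by splitting the sum at $D=N^3$.
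\qed
\end{proof}

It remains to prove Theorem~\ref{thm:nonmon}.
\begin{proof}
There are $O(n)$ branches for fixed $\eta$. Follow a branch with $k=|O|$, and define $u(t)$ from $x(t)$ as in Lemma~\ref{lem:rate}. Each step multiplies $1-x_i$ by at least $1/(1+\delta)$. So $x_i(t)\le1-e^{-t}$ and $|u(t)|\ge k/e$.

Whenever $\sigma$ is chosen, follow the choice with $|u|-2\eta k<\sigma\le|u|-\eta k$. During the next interval of length $\eta$, the mass $|u|$ falls by at most $\eta k$. Hence $u(t)$ is always a feasible choice for $v$, and the chosen $v$ has $|v|\ge(1-2e\eta)|u(t)|$. For each $o\in O$, the sum of $\delta u_o(t')$ over the steps $t'<t$ is at least $tu_o(t)$. It is also at least $1-e^{-t}\ge(1-1/e)t$. This proves \eqref{mass} at all times. In particular $|x(1)|\ge k/2$, and $x(1)\in\mathcal P$ because the step sizes sum to at most $1$.

If a random set $R$ contains each element with probability at most $z$, then $\E f(R\cup O)\ge(1-z)f(O)$~\cite[Lemma 2.2]{bfns}. With submodularity this gives
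\[
\langle\nabla F(x),u\rangle=\E\sum_{o\in O}f_o(R(x))\ge e^{-t}f(O)-F(x).
\]
Let $\Psi(t)=e^{t-1}F(x(t))+w(t)G(x(t))$. Choose $\delta$ and the number of samples so that second-order terms and sampling errors cost at most $\eta\delta\phi(O)$ per step. Since $b$ is non-decreasing, $w(t+\delta)-w(t)\ge\delta b(t)w(t)$. Comparing $v$ with $u$ and using Lemma~\ref{lem:rate}, we get
\begin{align*}
\frac{\Psi(t+\delta)-\Psi(t)}{\delta}
&\ge e^{t-1}\bigl(F+\langle\nabla F,u\rangle\bigr)+w\bigl(bG+\langle\nabla G,u\rangle\bigr)-\eta\,\phi(O)\\
&\ge\frac1e\,f(O)+a(t)w(t)\,g(O)-o(1)\,\phi(O).
\end{align*}
Summing over the steps and using $\Psi(0)\ge0$ yields
\[
F(x(1))+G(x(1))=\Psi(1)\ge\frac1e\,f(O)+\tau\,g(O)-o(1)\,\phi(O).
\]
Lemma~\ref{lem:round} finishes the proof when $\eta$ is small and $k_0$ is large.
\qed
\end{proof}

\section*{Conclusion}
The approximation threshold of $\alpha$-meta-submodular maximization is $\rho(\alpha)$, for uniform and for arbitrary matroids, and $\rho(1)$ is the threshold for monotone proportionally submodular functions. A non-monotone quality function leaves the threshold unchanged for $\alpha\ge1/2$. For sums of distances, the ratio $2\alpha$ of \cite{source} extends, up to $\eps$, to non-monotone quality functions and arbitrary matroids when $\alpha\ge3$. It cannot extend to $\alpha=1$, because non-monotone submodular maximization over a matroid already needs a ratio above $2$~\cite{ogv}. What is the smallest $\alpha$ for which $2\alpha$ is the threshold?

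\end{document}
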